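# Generalization with Random and with Trained Features: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many features can be saved by training their centers instead of drawing them at random, in the statistical learning setting of Rudi and Rosasco. Suppose that $M$ trained centers, each described by polylogarithmically many bits, give $O(1/\sqrt n)$ error on the unit ball of the associated kernel space. Then $\tilde O(M^2)$ suitably sampled random centers do the same. The square cannot be improved: for some features $\tilde O(n^{1/4})$ trained centers suffice, while every choice of centers that ignores the labels needs $\tilde\Omega(\sqrt n)$. For fast rates, with source exponent $r$ and effective dimension $N$, the worst-case cost of replacing $M$ trained centers is $\min\{M^2,\,NM^{1-1/(2r)},\,N^{2r}\}$, up to logarithmic factors. Up to an arbitrarily small power of $n$, the separation holds with polynomially many candidate centers and polynomial training time.

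## 1 Introduction

Many methods for learning from $n$ noisy examples return a function of the form

$$f(x)=\sum_{i=1}^M a_i\,\psi(x,\omega_i).\tag{1}$$

The width $M$ governs the cost of storing and evaluating $f$. One-hidden-layer networks fit both the coefficients $a_i$ and the centers $\omega_i$ to the data. Random feature methods [1, 2] draw the centers before seeing any label and fit only the coefficients.

Rudi and Rosasco [3] showed that random centers need not cost any accuracy. For targets in the associated reproducing kernel Hilbert space (RKHS), $O(\sqrt n\log n)$ of them give the optimal $O(1/\sqrt n)$ error. They also obtained fast rates under source and capacity conditions, with fewer features if the sampling is adapted to the inputs as in [4]. Later work removed the logarithm [5], found sharp thresholds for ridge regression with concentrated features [6], and covered other algorithms and misspecified targets [7, 8].

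These results compare random features with kernel methods. Here we compare them with networks: *on the same class of targets, how much narrower can (1) be if the centers are trained?*

The familiar separations [9, 10] use classes that no low-dimensional subspace approximates. The classes in [3] are ellipsoids, and on an ellipsoid this mechanism gains at most the number of bits in a center. For ReLU$^k$ features on a range of Sobolev ellipsoids, fixed centers are indeed as good as trained ones [11, 12]. One might expect this to be a general fact.

We show that it is not, and we find the largest possible saving for all source exponents $r\ge1/2$ and capacity exponents $\gamma\in(0,1]$. The upper bound holds for every bounded feature map. The matching lower bound is our main contribution. It comes from features whose errors can be cancelled cheaply for any one target, but not for many targets at once.

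Section 2 describes the setting, and Section 3 states and discusses the results. All proofs are in the appendix.

## 2 Learning with random and trained centers

**Features and kernels.** A *problem* consists of a probability $\rho_X$ on the inputs, a probability space $(\Omega,\pi)$, and a measurable feature map with $|\psi|\le1$. We write $\psi_\omega=\psi(\cdot,\omega)$, and $\|\cdot\|$ for the norm of $L^2(\rho_X)$, which is assumed separable. The kernel $\int\psi_\omega(x)\psi_\omega(x')\,d\pi$ has integral operator

$$L=\int\psi_\omega\otimes\psi_\omega\,d\pi(\omega),$$

with eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ and trace at most one. As in [3], let

$$\mathcal N(\lambda)=\operatorname{Tr}L(L+\lambda)^{-1},\qquad \mathcal F_\infty(\lambda)=\sup_\omega\|(L+\lambda)^{-1/2}\psi_\omega\|^2\ \ge\ \mathcal N(\lambda).$$

**Assumption 1 (Capacity and source).** For some $\gamma\in(0,1]$ and $Q\ge1$, we have $\mathcal N(\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda>0$. The data are $n\ge2$ independent samples from a distribution $\rho$ with marginal $\rho_X$ and $|y|\le1$. For some $r\ge1/2$, its regression function $f_\rho$ lies in

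$$\mathcal B_r=\{L^rg:\|g\|\le1\}.$$

The class $\mathcal B_{1/2}$ is the unit ball of the RKHS, and it contains $\mathcal B_r$. Hence every $f\in\mathcal B_r$ is bounded by one and is the regression function of an admissible $\rho$. Put

$$N=n^{\frac{\gamma}{2r+\gamma}},\qquad \varepsilon^2=n^{-\frac{2r}{2r+\gamma}}=N^{-2r/\gamma}=\frac Nn .$$

Here $\varepsilon^2$ is the optimal rate under Assumption 1 (see [3]), and $N$ is the corresponding effective dimension. An estimator is *$C$-optimal* if its expected excess risk $\mathbb E\|\hat f-f_\rho\|^2$ is at most $C\varepsilon^2$ for every admissible $\rho$.

**Choosing the centers.** An estimator has *width $M$* if it always returns a function of the form (1). All estimators may use $\rho_X$, as the problem-dependent sampling of [3, 4] does. We distinguish three kinds of centers.

- *Trained* centers may depend on all the data.
- *Label-free* centers may depend in any way on $\rho_X$, the inputs and internal randomness, but not on the labels.
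- *Random* centers are independent draws from one distribution, which may depend on the problem and on $n$. They are a special case of label-free centers.

An estimator has *$b$-bit centers*, with $1\le b\le\infty$, if its centers lie in a fixed set of cardinality at most $2^b$.

**Remark 1.** Suppose that the centers range over a ball of $\mathbb R^d$. If its radius, the Lipschitz constant of $\omega\mapsto\psi_\omega$ and $\sum|a_i|$ are polynomial in $n$, then rounding the centers to a net gives $b=O(d\log n)$.

## 3 Main Results

We start with targets in the RKHS and then turn to fast rates. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

### 3.1 $n^{1/4}$ trained features can replace $\sqrt n$ random features

In this subsection $r=1/2$ and $\gamma=1$. The capacity condition is then automatic, and $\varepsilon^2=1/\sqrt n$.

**Theorem 1.** *Fix $C\ge1$.*

1. *On any problem, if some $C$-optimal estimator has width $M$ and $b$-bit centers, then some $C'$-optimal estimator uses $O(bM^2\log^2n)$ random centers. The constants depend only on $C$.*
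2. *For all large $n$, there is a problem with $\log|\Omega|=O(\log^3n)$ on which a $16$-optimal trained estimator has width $\tilde O(n^{1/4})$, while every $C$-optimal label-free estimator has width $\tilde\Omega(\sqrt n)$.*

On this problem no sampling scheme, and no selection based on unlabeled data, improves on the $\sqrt n$ features of [3] by more than logarithmic factors. Using the labels reduces the width to its square root, for every target in the RKHS ball. By the first part, no features with polylogarithmic $b$ allow a larger saving.

**Comparison with [9, 10].** The lower bounds in those papers apply to every linear space of a given dimension. In our setting, Lemma 2 shows that some space of dimension $O(bM)$ always approximates the whole class, so no argument of that kind can prove Theorem 1. The obstruction here is that approximating this small space takes many features.

**Comparison with results on quadrature.** By the equivalence in [4], approximating $\int\beta(\omega)\psi_\omega\,d\pi$ with given centers is the same as integrating against the weight $\beta$ with those nodes, in the RKHS on $\Omega$ with kernel $\langle\psi_\omega,\psi_{\omega'}\rangle$. One set of nodes serves all unit weights exactly when it allows recovery in $L^2(\pi)$.

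Lower bounds for recovery are obtained from integration in [15], and they match the general upper bound of [16] in the worst case. Theorem 1 shows that, in a given space, recovery can need quadratically more nodes than each of the integration problems.

### 3.2 Refined Results: Fast Learning Rates

**Theorem 2.** *Under Assumption 1, suppose that some $C$-optimal estimator has width $M\ge1$ and $b$-bit centers. Then some $C'$-optimal estimator uses at most*

$$c\,\min\Big\{bM^2,\ \ N M^{1-\frac1{2r}},\ \ N^{2r}\Big\}\,\log^2n$$

*random centers. The constants $c,C'$ depend only on $C,Q,r,\gamma$.*

The last two terms do not involve $b$, so they apply to networks with unrestricted real parameters. The sampling distribution mixes the leverage scores of [4] with centers trained on synthetic targets, built from the leading eigenfunctions of $L$. The coefficients are fitted by an orthogonal series estimator, so the theorem is not a statement about ridge regression.

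### 3.3 Refined Results: Matching lower bounds

**Theorem 3.** *Fix $r\ge1/2$, $\gamma\in(0,1]$ and $C\ge1$. There are $c,n_0$ with the following property. For $n\ge n_0$ and all integers $1\le M\le N^{2r}$ and $2\le w\le\log n$, there is a problem with $|\Omega|\le n^{37w^2}$ and $\mathcal N(\lambda)\le\mathcal F_\infty(\lambda)\le11\lambda^{-\gamma}$ on which:*

1. *a $16$-optimal trained estimator of width at most $M\log^cn$ can be computed in time $|\Omega|\cdot\mathrm{poly}(n)$;*
2. *every $C$-optimal label-free estimator has width at least*

$$\left\lfloor\frac{\min\{M^2,\ NM^{1-\frac1{2r}}\}}{(n^{1/w}\log n)^c}\right\rfloor .$$

With $w=\lfloor\log n\rfloor$ we have $b=O(\log^3n)$, and Theorems 2 and 3 match up to logarithmic factors for every $M$. With $w$ a large constant, both $|\Omega|$ and the training time are polynomial in $n$, and only the small power $n^{c/w}$ is lost. These features also satisfy the compatibility condition of [3] with its best exponent, $\alpha=\gamma$.

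**Remark 2 (Power-law spectra).** Let $\gamma<1$ and $\sigma_j\asymp j^{-1/\gamma}$. Lemma 2 then forces $M\gtrsim N/b$. For polylogarithmic $b$, the largest factor that training can save is therefore $N^{1-1/(2r)}$, up to logarithms. This factor is trivial at $r=1/2$ and polynomial for every $r>1/2$. At $r=1$, it can take $N^{3/2}$ random centers to replace $N$ trained ones.

To attain it with such a spectrum, take $M=\lfloor N\rfloor$ in Theorem 3. Give half the mass of $\rho_X$ to a disjoint copy of $[0,1]$, and half the mass of $\pi$ to the cosine basis on it, with weights proportional to $j^{-1/\gamma}$. The new features are orthogonal to the old ones, and the trained estimator needs only the first $\lceil N\rceil$ of them.

**Comparison with Nyström.** For $r\le1$, Nyström methods with leverage scores attain the optimal rate with $\tilde O(N)$ centers [14]. A comparison of upper bounds led [3] to suggest that they can be better than random features on benign problems.

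For $r>1/2$ this is true even against trained features. Take $M=\lfloor N^{2r}\rfloor$ and $w=\lfloor\log n\rfloor$ in Theorem 3. By Theorem 2, the width $M_1$ of any optimal estimator on this problem satisfies $NM_1^{1-1/(2r)}=\tilde\Omega(N^{2r})$. Hence $M_1=\tilde\Omega(N^{2r})$.

**Steps of the proof.** In the lower bound, each feature has a signal in $\mathbb R^k$ and a sparse error vector. We choose just enough features that any large collection of error entries *of equal size* can be exchanged for slightly smaller entries, without increasing their number.

For one target the coefficients are scalars, and a few distinct sizes suffice. Repeated exchanges then remove the error with $\tilde O(M)$ features. A fixed set of centers must handle $k$ targets together, so its coefficients are vectors in $\mathbb R^k$. We prove that cancellation needs about $M$ nearly parallel vectors for each direction, and so about $kM$ features in total.

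Several ingredients are borrowed. The density of the construction is the threshold for short linear dependencies among sparse vectors [17], and an exchange is a step in the Kikuchi graph used in [18]. Sorting coefficients by size to exploit expansion follows [19], and encoding angles by random signs follows [20]. In the upper bound, Lemma 1 is a greedy selection in the style of [21], and Lemma 2 is a counting argument in the style of [13].

## 4 Conclusion

Under source and capacity conditions, training the centers can reduce the width by a polynomial factor, even when each center carries very few bits. We determined the largest such factor up to logarithms. For such centers the reduction is never more than a square root.

The extremal features are designed for the purpose and depend on $n$. We do not know whether ReLU or Fourier features show a comparable gap for some input distribution, or whether one feature map can be extremal for all $n$ at once.

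---

# Supplementary Materials

## A Proofs

Section A.1 describes the construction. Section A.2 contains the deterministic arguments and Section A.3 the probabilistic ones. The theorems are proved in Section A.4.

### A.1 Notation and construction

For $S\subset\Omega$, let $\Pi_S$ be the projection onto $\operatorname{span}\{\psi_\omega:\omega\in S\}$. Let $E_k$ be the span of the first $k$ eigenfunctions of $L$, or of all of them if there are fewer. Euclidean norms are written $|\cdot|$.

The construction takes a large $n$ and integers $2\le w\le\log n$ and $1\le k\le M$, with $kM\le n$. Set

$$\ell=2\log n,\quad A=9w\ell,\quad V=e^{2A}=n^{36w},\quad \tau=\lceil16w\ell\rceil^2,\quad \vartheta=2^{-1/\tau},$$

$$D=\big\lceil n^4(2V/M)^w\big\rceil,\qquad M_0=\frac{M}{134\,n^{606/w}},\qquad B=\lceil600\log n\rceil .$$

We assume $M_0\ge\log n$. Note that $V\le D\le n^{37w^2}$.

A *site* is an element of $[w]\times[V]$, and $\{j\}\times[V]$ is the $j$-th *track*. Let $\Omega=[D]$. Each $\omega\in\Omega$ has:

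- a *signal* $p_\omega\in\{0,\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$;
- on every track, an *input slot* and an *output slot*, each with a sign and a site of that track.

All signals, signs and sites are drawn independently and uniformly. The *error vector* $h_\omega$ is indexed by the sites. Each input slot adds its sign to $h_\omega$ at its site, and each output slot adds $\vartheta$ times its sign.

We use two properties of this random system. The first says that features are plentiful.

**(H)** *Let $p$ be a signal and $F$ a set of at most $n^2$ sites. For each $j$, let $I_j$ be a set of signed sites of track $j$. Suppose that all $I_j$ have size $M$, except possibly one of size $1$. Then some $\omega$ has signal $p$, has its $j$-th input in $I_j$ for every $j$, and has no output in $F$.*

The second is an expansion property. A *tagging* of $T\subset\Omega$ is a map $z:T\to\{\pm1\}^B$. Two elements are *close* if $|\langle z_\omega,z_{\omega'}\rangle|\ge0.8B$. The tagging is *scattered* if every element of $T$ is close to at most $M_0$ elements of $T$, itself included.

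The *degree* of a site is the number of slots of $T$ located there. Define:

- $n_1$, the number of sites of degree one;
- $n_\times$, the number of sites of degree two whose slots belong to elements that are not close;
- $n_+=\sum_v(\deg v-2)_+$.

**(E)** *For every $T$ with $|T|\le n$ and every scattered tagging of $T$,*

$$A\,n_1+\ell\,n_\times-(A-2\ell)\,n_+\ \ge\ 2w|T| .$$

### A.2 Analytic Results

The first two lemmas concern an arbitrary problem. They assume, for some $\delta>0$, that

$$\text{every } f\in\mathcal B_r \text{ satisfies } \|f-\Pi_Sf\|\le\delta \text{ for some } S \text{ with } |S|\le M.\tag{2}$$

**Lemma 1 (Pooling trained centers).** *Under (2), for every $k$ there is a set $S_0$ with $|S_0|\le kM\log_2(1+\delta^{-2})$ such that $\|f-\Pi_{S_0}f\|^2\le3\delta^2$ for all $f\in\mathcal B_r\cap E_k$.*

*Proof.* Let $G$ be the restriction of $L^r$ to $E_k$, and put $H_S=G^*(I-\Pi_S)G+\delta^2I$. Start from $S=\emptyset$. While some unit $g$ has $\langle g,H_Sg\rangle>4\delta^2$, add to $S$ the centers that (2) provides for $Gg$.

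The enlarged set $S'$ satisfies $H_{S'}\preceq H_S$ and $\langle g,H_{S'}g\rangle\le2\delta^2$. So all eigenvalues of $H_S^{-1/2}H_{S'}H_S^{-1/2}$ are at most $1$, and one is at most $1/2$. Each step therefore at least halves the determinant. The eigenvalues of $H_S$ stay in $[\delta^2,1+\delta^2]$, so there are at most $k\log_2(1+\delta^{-2})$ steps. ∎

**Lemma 2 (Counting long axes).** *Suppose that (2) holds with all centers in a set of size at most $2^b$. Then at most $9bM$ indices $j$ have $\sigma_j^{2r}>2\delta^2$.*

*Proof.* Let $k$ be the number of such indices. For a unit $u\in E_k$ we have $\sqrt2\,\delta u\in\mathcal B_r$, so $\|\Pi_Su\|^2\ge1/2$ for one of at most $2^{bM}$ sets $S$.

Let $z$ be standard Gaussian in $E_k$. The quadratic form $\|\Pi_Sz\|^2$ has rank at most $M$ and norm at most one, so $\mathbb E\exp(\|\Pi_Sz\|^2/4)\le2^{M/2}$. By Jensen's inequality,

$$k=\mathbb E\|z\|^2\le2\,\mathbb E\max_S\|\Pi_Sz\|^2\le8\log\big(2^{bM}2^{M/2}\big)\le9bM.\qquad∎$$

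The next two lemmas concern the construction of Section A.1.

**Lemma 3 (Cancelling the error for one target).** *Assume (H). For every $\theta\in[-1,1]^k$ one can compute, in time $D\cdot\mathrm{poly}(n)$, a vector $a\in\mathbb R^\Omega$ with at most $M\log^{O(1)}n$ nonzero entries such that*

$$\Big|\sum_\omega a_\omega p_\omega-\theta\Big|\le\frac1n,\qquad\Big\|\sum_\omega a_\omega h_\omega\Big\|_{\ell^1}\le\frac1n .$$

*Proof.* We build $a$ by adding one feature at a time, and we track the residual $R=\sum a_\omega h_\omega$. A site is *free* if $R$ vanishes there. An entry of $R$ has *level* $l$ if it equals $\pm\vartheta^l$.

Each feature is provided by (H) and found by scanning $\Omega$. On a track where no input is prescribed, we take for $I_j$ any $M$ free sites, with positive signs. We always take for $F$ the support of $R$ together with the sites of the $I_j$. Thus all outputs, and all inputs that are not prescribed, land on distinct free sites. There are three moves.

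- *Write.* Add a feature with a chosen signal $\pm e_i$ and coefficient $2^{-t}$. Each track gains one entry of level $t\tau$ and one of level $t\tau+1$.
- *Exchange.* Suppose that each track has at least $M$ entries of level $l$. Let $I_j$ consist of $M$ of them, with their signs reversed. Add a feature with signal $0$ and coefficient $\vartheta^l$. Each track loses one entry of level $l$ and gains one of level $l+1$.
- *Split.* Remove one entry of level $l$ by adding two features with signal $0$. Each has coefficient $\vartheta^l/2=\vartheta^{l+\tau}$, and an input of the opposite sign at that site. Each track gains two entries of level $l+\tau+1$. Each of the other $w-1$ tracks also gains two of level $l+\tau$.

First write the binary digits of every $|\theta_i|$ up to position $\lceil2\log_2n\rceil$, with signal $\operatorname{sign}(\theta_i)e_i$. This takes $O(k\log n)$ moves and gives the first inequality, which later moves do not affect.

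Then run rounds $l=0,1,\dots,l_*$, where $l_*=\tau\lceil3\log_2n\rceil$. We maintain two invariants at the start of round $l$: every nonzero entry has an integer level at least $l$, and for each level all tracks have equally many entries.

In round $l$, exchange for as long as possible. Each track is left with the same number $u<M$ of entries of level $l$. Split all of them. Each track receives $2u(w-1)$ entries of level $l+\tau$ and $2uw$ of level $l+\tau+1$, so both invariants persist.

Exchanges do not change the number of entries. A track therefore never has more than

$$O(k\log n)+4wM(l_*+1)=M\log^{O(1)}n$$

entries, which also justifies $|F|\le n^2$. A round uses at most this many exchanges and at most $wM$ splits. Since $l_*=\log^{O(1)}n$, the bound on the support of $a$ follows. At the end $R$ has at most $n^2$ nonzero entries, each of size at most $n^{-3}$. ∎

For vectors $g=(g_\omega)_{\omega\in S}$ in $\mathbb R^k$, put

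$$R_v(g)=\sum_{\omega\in S}h_\omega(v)\,g_\omega,\qquad \operatorname{res}(g)=\sum_v|R_v(g)| .$$

**Lemma 4 (No cancellation for many targets).** *Assume (E), and let $\Lambda_0=(16\ell)^2n^{4/w}$. If*

$$|S|\le\frac{kM_0}{32\log n}\qquad\text{and}\qquad\Big\|\sum_{\omega\in S}p_\omega g_\omega^\top-I\Big\|_{HS}^2\le\frac k{16},$$

*then $\operatorname{res}(g)\ge k/(5\Lambda_0)$.*

*Proof.* Applying one linear contraction to all the $g_\omega$ does not increase $\operatorname{res}$. We use this in the first two steps.

*Step 1: the vectors are far from every small subspace.* Let $G$ be the matrix with rows $g_\omega^\top$. Let $Z$ be the span of its right singular vectors with singular value above $k$. Apply the contraction that lowers these singular values to $k$ and fixes $Z^\perp$. The new vectors satisfy $|g'_\omega|\le k$. We claim that

$$\sum_\omega\operatorname{dist}(g'_\omega,W)\ge\frac k4\qquad\text{for every subspace }W\text{ with }\dim W\le\frac k4.\tag{3}$$

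If $\dim Z>\dim W$, take a unit $z\in Z\cap W^\perp$. The sum is then at least $(\sum_\omega\langle g'_\omega,z\rangle^2)^{1/2}=k$. Otherwise the projection $P$ onto $(Z+W)^\perp$ has rank $d\ge k/2$, and $Pg'_\omega=Pg_\omega$. Since $|p_\omega|\le1$, the sum is at least

$$\sum_\omega\langle p_\omega,Pg_\omega\rangle=\operatorname{Tr}\Big(P\sum_\omega p_\omega g_\omega^\top\Big)\ge d-\frac{\sqrt{dk}}4\ge\frac k4 .$$

*Step 2: removing crowded directions.* Start with $W=\{0\}$, and let $u_\omega$ be the projection of $g'_\omega$ onto $W^\perp$. Call $\omega$ *active* if $|u_\omega|>n^{-4}$. Suppose that, for some active $\omega$, more than $M_0$ active vectors make an angle at most $\pi/6$ with the line $\mathbb Ru_\omega$. Then add $u_\omega$ to $W$ and repeat.

Each step at least halves the norms of more than $M_0$ active vectors. A vector can be halved while active at most $5\log_2n+1\le8\log n$ times. So the process stops with $\dim W\le8|S|\log n/M_0\le k/4$.

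Now set the inactive $u_\omega$ to zero. By (3) and $|S|\le n$,

$$\sum_\omega|u_\omega|\ge\frac k4-n^{-3},\qquad \operatorname{res}(u)\le\operatorname{res}(g)+2wn^{-3}.\tag{4}$$

*Step 3: tagging.* Tag each active $\omega$ by the signs of the inner products of $u_\omega$ with $B$ independent Gaussian vectors. Let $\varphi\in[0,\pi/2]$ be the angle between the lines of $u_\omega$ and $u_{\omega'}$. The mean of $\langle z_\omega,z_{\omega'}\rangle/B$ has modulus $1-2\varphi/\pi$. By Hoeffding's inequality, a deviation above $0.1$ has probability at most $2e^{-B/200}\le2n^{-3}$. Fix a tagging with no such deviation for any pair.

Close pairs then have $\varphi\le0.15\pi<\pi/6$. By Step 2, the tagging is scattered on every set of active elements. Pairs that are not close have $\varphi>0.05\pi$, so $\sin\varphi>1/7$ and

$$|u_\omega\pm u_{\omega'}|\ge\tfrac17\max\{|u_\omega|,|u_{\omega'}|\}.\tag{5}$$

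*Step 4: integrating (E).* Let $q=1-1/w$. Let $R_v^\circ$ be $R_v(u)$ computed with $1$ in place of $\vartheta$. List the norms $|u_\omega|$ over the slots at $v$ as $b_1\ge b_2\ge\dots$, padded with zeros, and put $Y_v=\sum_{i\ge3}b_i^q$.

Apply (E) to $T_t=\{\omega:|u_\omega|^q>t\}$ and integrate over $t>0$. The right side becomes $2w\sum|u_\omega|^q$. We bound the contribution of a site $v$ to each integral on the left.

- Its contribution to $\int n_+\,dt$ is exactly $Y_v$.
- Its contribution to $\int n_1\,dt$ is $b_1^q-b_2^q$. We have $b_1\le|R_v^\circ|+b_2+\sum_{i\ge3}b_i$. Concavity and $b_i\le b_2$ give $(b_2+\sum_{i\ge3}b_i)^q\le b_2^q+qY_v$. By subadditivity of $t^q$, the contribution is at most $|R_v^\circ|^q+qY_v$.
- Its contribution to $\int n_\times\,dt$ is zero unless the two largest slots belong to active elements that are not close. In that case it is at most $b_2^q$, and (5) gives $b_2\le7(|R_v^\circ|+\sum_{i\ge3}b_i)$. So it is at most $7(|R_v^\circ|^q+Y_v)$.

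The total coefficient of $Y_v$ is $qA+7\ell-(A-2\ell)=9\ell-A/w=0$. That of $|R_v^\circ|^q$ is $A+7\ell\le16w\ell$. Therefore

$$\sum_\omega|u_\omega|^q\le8\ell\sum_v|R_v^\circ|^q\le8\ell\sum_v|R_v(u)|^q+8\ell w(1-\vartheta)^q\sum_\omega|u_\omega|^q .$$

Since $(1-\vartheta)^q\le\tau^{-1/2}\le1/(16w\ell)$, we obtain $\sum|u_\omega|^q\le16\ell\sum_v|R_v(u)|^q$.

At most $n^2$ sites are involved. Also $1/q\le2$ and $1/q-1\le2/w$. The inequality $\|\cdot\|_{\ell^1}\le\|\cdot\|_{\ell^q}$ and Hölder's inequality now give $\sum|u_\omega|\le\Lambda_0\operatorname{res}(u)$. Together with (4) and $\Lambda_0\le(16\ell)^2n^2$, this proves the lemma for large $n$. ∎

### A.3 Probabilistic Estimates

**Lemma 5.** *Property (H) holds with probability $1-o(1)$.*

*Proof.* Fix $p$, $F$ and the sets $I_j$. A given $\omega$ meets the requirements with probability at least

$$\frac1{2k+1}\cdot\frac{M^{w-1}}{(2V)^w}\Big(1-\frac{n^2}V\Big)\ge\frac1{6n}\Big(\frac M{2V}\Big)^w .$$

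So all $D$ elements fail with probability at most $e^{-n^3/6}$. There are $\exp(O(n^2\log^2n))$ choices of $p$, $F$ and the $I_j$, and a union bound concludes the proof. ∎

**Lemma 6.** *Property (E) holds with probability $1-o(1)$.*

*Proof.* Fix $T$ of size $1\le s\le n$ and a scattered tagging. The left side of (E) is a sum of $w$ independent copies of the contribution $\Gamma$ of one track.

On a track, group the $2s$ slots into blocks according to their site. A given partition into blocks $\beta$ occurs with probability at most

$$\prod_\beta V^{1-|\beta|}=V^{-s}\prod_\beta e^{A(2-|\beta|)} .$$

Hence $\mathbb Ee^{-\Gamma}\le V^{-s}\sum\prod_\beta\mu(\beta)$, where the sum is over partitions and

$$\mu(\beta)=\begin{cases}1&\text{for singletons and close pairs,}\\ e^{-\ell}&\text{for other pairs,}\\ e^{-2\ell(|\beta|-2)}&\text{for }|\beta|\ge3.\end{cases}$$

A given slot lies in at most $2M_0$ close pairs. Since $2s\le e^\ell$, it lies in at most $e^{\ell(d-1)}$ blocks of size $d$. With $y=1/(3\sqrt{M_0})\le1/3$, the blocks containing it satisfy

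$$\sum_\beta\mu(\beta)\,y^{|\beta|}\le2M_0y^2+\sum_{d\ge1}y^d\le\frac29+\frac12<1 .$$

Removing the block of the first slot and arguing by induction gives $\sum\prod_\beta\mu(\beta)y^{|\beta|}\le1$. Thus $\mathbb Ee^{-\Gamma}\le(9M_0/V)^s$. By Markov's inequality, the inequality in (E) fails with probability at most $(9e^2M_0/V)^{ws}$.

There are at most $(2^BD)^s$ tagged sets of size $s$. The total failure probability is therefore at most

$$\sum_{s\ge1}\Big[2n^{604}\Big(\frac{18e^2M_0}M\Big)^w\Big]^s\le\sum_{s\ge1}\Big(\frac2{n^2}\Big)^s=o(1).\qquad∎$$

### A.4 Proof of the Main Results

**Proof of Theorem 2.** We may assume $C\ge1$. The hypothesis implies (2) with $\delta^2=C\varepsilon^2\ge1/n$. From $\mathcal N(\sigma_j)\ge j/2$ we get $\sigma_j\le(2Q/j)^{1/\gamma}$.

We first find a random set $S$ of the stated size such that, with probability at least $1-3/n$,

$$\|(I-\Pi_S)L^r\|\lesssim\varepsilon.\tag{6}$$

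There are three cases, according to which term attains the minimum.

*The term $NM^{1-1/(2r)}$.* Here $M\le N^{2r}$. Put $k_0=NM^{-1/(2r)}\ge1$, $k=\lfloor k_0\rfloor$ and $\lambda=(k_0M)^{-1/\gamma}$. Take $S_0$ from Lemma 1. Sample from the equal mixture of the uniform distribution on $S_0$ and the distribution $\pi_\lambda$ of Proposition 1.

Since $\mathcal N(\lambda)\le Qk_0M$ and $k_0M\le n$, a sample of size $O(k_0M\log^2n)$ contains $S_0$ and satisfies $\|(I-\Pi_S)L^{1/2}\|^2\le\lambda$, with the required probability. For $f\in\mathcal B_r$, the component in $E_k$ is then approximated within $\sqrt3\,\delta$. The other component is approximated with squared error at most

$$\lambda\,\sigma_{k+1}^{2r-1}\lesssim(k_0^{2r}M)^{-1/\gamma}=\varepsilon^2 .$$

*The term $N^{2r}$.* Sample from $\pi_\lambda$ with $\lambda=\varepsilon^2$, for which $\mathcal N(\lambda)\le QN^{2r}$.

*The term $bM^2$.* Apply Lemma 1 with the number $k\le9bM$ from Lemma 2, and sample uniformly from $S_0$. A sample of size $O(bM^2\log^2n)$ contains $S_0$ with the required probability. The component of $f\in\mathcal B_r$ orthogonal to $E_k$ has norm at most $\sqrt2\,\delta$.

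This proves (6). Now let $U=\Pi_SE_{\lceil N\rceil}$, take an orthonormal basis $(u_j)$ of $U$, and define

$$\hat f=\sum_j\Big(\frac1n\sum_{i=1}^ny_iu_j(x_i)\Big)u_j .$$

This function lies in the span of the sampled features. Since $|y|\le1$, its expected excess risk given $S$ is at most $\operatorname{dist}(f_\rho,U)^2+\lceil N\rceil/n$. Under (6), the distance is at most $\sigma_{\lceil N\rceil+1}^r+\|(I-\Pi_S)L^r\|\lesssim\varepsilon$. Otherwise it is at most one. As $1/n\le N/n=\varepsilon^2$, the estimator is $C'$-optimal. ∎

**Proof of Theorem 3.** Put $k_0=NM^{-1/(2r)}\ge1$ and $k=\min\{M,\lfloor k_0\rfloor\}$. Then

$$N\le k_0M\le N^{2r}\le n,\qquad kM\ge\tfrac12\min\{M^2,NM^{1-1/(2r)}\}.$$

If $M_0<\log n$, the claimed lower bound is zero for large $c$, and $\psi=0$ will do. Otherwise we use the construction of Section A.1.

*The features.* Let $J=\lceil2c_2k_0M\log V\rceil$, with $c_2$ from Proposition 2. Let $\rho_X$ be uniform on $\{\pm1\}^k\times[w]\times[J]$, and let $\pi$ be uniform on $\Omega$. Write $x=(\zeta,j,t)$ and $\chi_i(x)=\zeta_i$.

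For each site $v$, draw an independent uniform $\xi_v\in\{\pm1\}^J$. Let $\phi_v(x)=\xi_v(t)$ if $v$ is on track $j$, and $\phi_v(x)=0$ otherwise. The $\chi_i$ are orthonormal, and they are orthogonal to all functions of $(j,t)$. Define

$$\psi_\omega=\kappa_0\sum_{i=1}^kp_{\omega,i}\,\chi_i+\kappa_1\sum_vh_\omega(v)\,\ph_v,\qquad\kappa_0^2=\frac{k^{1-1/\gamma}}9,\quad\kappa_1^2=\frac{(wJ)^{1-1/\gamma}}9 .$$

Then $\kappa_1\le\kappa_0$ and $|\psi|\le\kappa_0+2\kappa_1\le1$. By Proposition 2, with probability $1-o(1)$,

$$\Big\|\sum_vc_v\phi_v\Big\|^2\ge\frac1{2w}\sum_vc_v^2\tag{7}$$

whenever $(c_v)$ has at most $2k_0M$ nonzero entries on each track.

*The spectrum.* Condition on the sites of all slots. Each $\psi_\omega\otimes\psi_\omega$ then has the same mean $\bar L$. This operator equals

$$\lambda_0=\frac{2\kappa_0^2}{2k+1}\ \text{ on the span of the }\chi_i,\qquad\lambda_1=\frac{(1+\vartheta^2)\kappa_1^2}{wJ}\ \text{ on the functions of }(j,t),$$

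and it vanishes, as does $L$, on the complement of these two spaces.

Two features with no common site are conditionally independent, and two distinct features share a site with probability at most $4w/V$. Hence $\mathbb E\|L-\bar L\|_{HS}^2\le4/D+16w/V$. Using Lemmas 5 and 6, fix a realization that satisfies (H), (E), (7) and $\|L-\bar L\|\le n^{-4}$.

For large $n$, both $\lambda_0$ and $\lambda_1$ exceed $n^{-2}$, so $L\succeq\bar L/2$. We also have $\lambda_0/2\ge k^{-1/\gamma}/27$ and $\lambda_1/2\ge(wJ)^{-1/\gamma}/18$. The inequality $a+\lambda\ge a^{1-\gamma}\lambda^\gamma$ gives

$$\mathcal F_\infty(\lambda)\le\frac{\kappa_0^2}{\lambda_0/2+\lambda}+\frac{4\kappa_1^2}{\lambda_1/2+\lambda}\le(3+8)\lambda^{-\gamma}.$$

Let $r'=r/\lceil r\rceil\in[1/2,1]$. Operator monotonicity gives $\|L^{r'}-\bar L^{r'}\|\le\|L-\bar L\|^{r'}\le n^{-2}$. Taking powers of these contractions,

$$\|L^r-\bar L^r\|\le\lceil r\rceil n^{-2}\le\varepsilon.\tag{8}$$

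*Trained centers.* Since $wJ\ge N$, we have $\lambda_1^r\le\varepsilon$. By (8), every $f_\rho\in\mathcal B_r$ is within $2\varepsilon$ of its projection $\sum\theta_i\chi_i$ onto the span of the $\chi_i$.

Let $\hat\theta_i\in[-1,1]$ be the empirical mean of $y\chi_i(x)$, so that $\mathbb E|\hat\theta-\theta|^2\le k/n\le\varepsilon^2$. Apply Lemma 3 to $\hat\theta$ and return $\hat f=\kappa_0^{-1}\sum a_\omega\psi_\omega$. This function is within $2/n\le\varepsilon$ of $\sum\hat\theta_i\chi_i$. Hence $\mathbb E\|\hat f-f_\rho\|^2\le16\varepsilon^2$, which proves part 1.

*Label-free centers.* Let $\Lambda=(n^{1/w}\log n)^{c'}$, with $c'$ large, and take any $S$ with $|S|\le kM/\Lambda$. For each $i\le k$, write

$$\Pi_S\chi_i=\kappa_0^{-1}\sum_{\omega\in S}g_{\omega,i}\,\psi_\omega .$$

By (7),

$$\sum_{i=1}^k\|\chi_i-\Pi_S\chi_i\|^2\ge\Big\|\sum_\omega p_\omega g_\omega^\top-I\Big\|_{HS}^2+\frac{\kappa_1^2}{2w\kappa_0^2}\sum_v|R_v(g)|^2 .$$

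If the first term on the right is at most $k/16$, then Lemma 4 applies. At most $2w|S|$ sites are involved, so Cauchy–Schwarz gives $\sum_v|R_v(g)|^2\ge k^2/(50w|S|\Lambda_0^2)$. In either case,

$$\frac1k\sum_{i=1}^k\|(I-\Pi_S)\bar L^r\chi_i\|^2\ \ge\ \min\Big\{\frac{\lambda_0^{2r}}{16},\ \ \frac{\lambda_0^{2r}k}{\kappa_0^2}\cdot\frac{\kappa_1^2\,\Lambda}{100\,w^2\Lambda_0^2\,kM}\Big\}.\tag{9}$$

For the first term of the minimum, $\lambda_0^{2r}\gtrsim k_0^{-2r/\gamma}=M^{1/\gamma}\varepsilon^2\ge\varepsilon^2\log n$. For the second, $k\le k_0$ and $wJ=O(k_0M\log^3n)$ give

$$\frac{\lambda_0^{2r}k}{\kappa_0^2}\,\kappa_1^2\ \gtrsim\ \frac{k_0^{-(2r-1)/\gamma}\,(k_0M)^{1-1/\gamma}}{\log^{3/\gamma}n}=\frac{k_0M\,\varepsilon^2}{\log^{3/\gamma}n}.$$

So for $c'$ and $n$ large, the minimum in (9) exceeds $2(C+2)\varepsilon^2$. By (8), the targets $f_i=L^r\chi_i\in\mathcal B_r$ satisfy

$$\frac1k\sum_{i=1}^k\|f_i-\Pi_Sf_i\|^2\ge(C+1)\varepsilon^2\qquad\text{for every }S\text{ with }|S|\le\frac{kM}\Lambda .$$

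The centers of a label-free estimator have the same law under all the $k$ distributions with $y=f_i(x)$. If its width is at most $kM/\Lambda$, averaging over the centers shows that its expected excess risk exceeds $C\varepsilon^2$ for some $i$. This proves part 2. ∎

**Proof of Theorem 1.** Take $r=1/2$ and $\gamma=1$. Part 1 follows from Theorem 2, with $Q=1$. Part 2 is Theorem 3 with $M=\lfloor n^{1/4}\rfloor$ and $w=\lfloor\log n\rfloor$. ∎

## B Concentration Inequalities

We used two published results.

**Proposition 1** ([4]; [3, Example 2 and Proposition 6]). *Let $L\neq0$ and $0<\lambda\le1$. Let $\pi_\lambda$ have density $\|(L+\lambda)^{-1/2}\psi_\omega\|^2/\mathcal N(\lambda)$ with respect to $\pi$. There is an absolute constant $c_1$ such that, if $S$ contains at least $c_1(1+\mathcal N(\lambda))\log(8n/\lambda)$ independent draws from $\pi_\lambda$, then*

$$\|(I-\Pi_S)L^{1/2}\|^2\le\lambda$$

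*with probability at least $1-1/n$.*

The claim is trivial for $\lambda>\|L\|$. Otherwise the cited results give $\hat L+\lambda\succeq(L+\lambda)/2$ for the importance-weighted empirical operator $\hat L$. Multiplying on both sides by $I-\Pi_S$, which annihilates $\hat L$, gives the form above.

**Proposition 2** ([22, Theorem 5.2]). *There is an absolute constant $c_2\ge1$ with the following property. Let $\Xi$ be a $J\times V$ matrix of independent uniform signs, with $J\ge c_2s\log V$. With probability at least $1-2e^{-J/c_2}$, we have $|\Xi x|^2\ge J|x|^2/2$ for every $x$ with at most $s$ nonzero entries.*
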